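\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\title{Testing arbitrary hypotheses in Gaussian regression:\\
a leading $l_q$ separation constant below two for every finite $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite sample tests of an arbitrary hypothesis $h(\theta^*)\in\Omega$ in a possibly nonlinear regression with Gaussian noise of known variance. Zhu controls both errors when the $l_q$ separation of the scores is at least $2w_q$ plus a deviation term, where $w_q$ is the expected norm of the score noise. For every design, every null and every $1\le q<\infty$, we replace $2$ by any constant above $\max\{\sqrt2,2^{1-1/q}\}$, at the price of a constant factor in the deviation term. For $q=\infty$ no such reduction is possible. If the mean score can be estimated under the null within radius $\rho$, after part of the information is held out, the leading term becomes $\max\{2^{1/q},2^{1-1/q}\}\rho$. This second constant is optimal for every finite $q$. For $q=2$, the best constant in front of $w_2$ lies between $1.07$ and $\sqrt2$. It equals $\sqrt2$ if the score covariance is only known to be one of two commuting matrices.
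\end{abstract}

\section{Introduction}

When little is known about the shape of a null hypothesis, the usual finite sample test rejects if the data lie farther from the null than the noise can explain. The noise is then paid for twice, once in the critical value and once in the power calculation. We ask whether this factor of two is necessary. Consider the model
\begin{equation}
Y_i=g(V_i;\theta^*)+W_i,\qquad i=1,\dots,n,\qquad W\sim\N(0,\sigma^2I_n),\label{model}
\end{equation}
where $g$ is known, $\theta^*\in\R^p$, and we condition on the covariates $V_i$. Unless stated otherwise, $\sigma>0$ is known. We test
\begin{equation}
H_0:\ h(\theta^*)\in\Omega\quad\text{vs.}\quad H_1:\ h(\theta^*)\notin\Omega,\label{hyp}
\end{equation}
and assume only that $\Theta_0=\{\theta:h(\theta)\in\Omega\}$ is nonempty. This is the setting of Zhu \cite{Z}. It covers restrictions on average partial effects in nonlinear models, which generally give nonconvex nulls.

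We obtain three kinds of results. First, the factor two in Zhu's Theorem 2.1 can be lowered for every finite $q$, with no additional assumption. Second, for nulls under which estimation is easier, we find the optimal constant that converts an estimation radius into a separation requirement. Third, we show where the gains end. The factor cannot be lowered to one for $q=2$, and it cannot be lowered at all for $q=\infty$ or for Rademacher noise.

\subsection{Hypothesis testing in regression models}

Let $X\in\R^{n\times L}$ have rows $X_i=f(V_i)$ chosen by the user, and delete any zero columns. Put
\[
\mu(\theta)=\frac1n\sum_{i=1}^nX_i\,g(V_i;\theta),\qquad
S=\frac1nX^TY=\mu^*+\xi,\qquad \mu^*=\mu(\theta^*).
\]
Then $\xi\sim\N(0,\Sigma)$ with $\Sigma=\sigma^2X^TX/n^2$, which may be singular. Let $\M$ be the closure of $\mu(\Theta_0)$. The separation is
\[
\Delta_q=\inf_{a\in\M}\|\mu^*-a\|_q .
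\]
Fix $\alpha,\beta\in(0,1/2)$. We call $\delta$ \emph{attainable} if some possibly randomized test has Type I error at most $\alpha$ throughout $H_0$, and Type II error at most $\beta$ whenever $\Delta_q\ge\delta$.

With $\sigma_j^2=\Sigma_{jj}$, we measure the noise by
\[
w_q=\E\|\xi\|_q,\qquad s_q=\max_{\|z\|_2\le1}\|\Sigma^{1/2}z\|_q,\qquad v_q=\|(\sigma_1,\dots,\sigma_L)\|_q .
\]
The Cauchy--Schwarz and Jensen inequalities give $s_q\le v_q\le\sqrt{\pi/2}\,w_q$. For an \emph{orthonormal design}, meaning $X^TX=nI_L$, and finite $q$, the ratio $s_q/w_q$ has order $L^{-1/\max\{q,2\}}$.

Apart from Monte Carlo corrections, which increase it, the requirement in \cite[Theorem 2.1]{Z} is
\begin{equation}
\Delta_q\ \ge\ 2w_q+v_q\Big(\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)}\Big).\label{zhu}
\end{equation}
Standard concentration allows $s_q$ in place of $v_q$ here. Our subject is the leading term. The constants that will replace $2$ are
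\[
c_q=\max\{\sqrt2,\ 2^{1-1/q}\},\qquad \kappa_q=\max\{2^{1/q},\ 2^{1-1/q}\}.
\]

\subsection{Comparison with existing results}

The factor two also appears in the general Euclidean bound of Blanchard, Carpentier and Gutzeit \cite[Theorem 3.3]{BCG}, whose proof does not use convexity. We know of no earlier guarantee for arbitrary nulls with a smaller leading constant. Better rates are available for special nulls, such as points \cite{Ba}, rounded convex sets \cite{BCG} and $l_q$ balls \cite{KMWB}. For $q=2$, it is known that an estimation rate under the null plus the signal detection rate suffices up to constants; see \cite{GP,RV} and the discussion in \cite{BCG}. We add the optimal constant, for all finite $q$.

Our ingredients have classical sources. The constant $\kappa_q$ comes from packing bounds \cite{Ra,WW}, and measures that maximize mean distance were studied by Bj\"orck \cite{Bj}. Estimating a loss on held-out data follows \cite{RV}. Norm estimation with independent noise is developed in \cite{LNS,CL,CCT}. We prove the correlated version that we need by Fourier truncation, a device also used in \cite{ZL}.

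There is an analogue in coding theory, where minimum distance guarantees decoding of random errors up to the Johnson radius; see \cite{TZ,PSW,KH}. Those results concern mutually separated codewords. Here nothing separates two null points, or two alternatives, from each other.

\subsection{Feasibility determination under uncertainty}

Zhu observed that deciding whether $A\theta=b$, $\theta\ge0$ is feasible from noisy entries of $b$ is an instance of (\ref{hyp}). Asymptotically valid tests for such systems appear in \cite{FSST,Bai}. In this problem $\M$ is convex, and a supporting hyperplane shows that the plug-in test already has leading term $w_q$. The constant $c_q$ is therefore of interest for nonconvex nulls. For convex nulls and $q=2$, we give a separate argument that lowers the leading constant to any number above $1/2$.

\subsection{Organization of this paper}

The tests and their guarantees are in Section 2, and the lower bounds are in Section 3. Section 4 treats convex nulls and non-Gaussian noise. The remaining proofs are in Appendix A.

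\section{Main results}

Let $1\le q<\infty$ and $t=\log(2/(\alpha\beta))$. Then $t>2$ and $e^{-t}\le\min\{\alpha,\beta\}/2$.

A test that rejects when a confidence region misses $\M$ detects alternatives at distances exceeding the diameter of the region. We replace the diameter of a compact set $\T$ by its \emph{mean diameter}
\[
D_q(\T)=\max_{\nu}\iint\|a-a'\|_q\,d\nu(a)\,d\nu(a'),
\]
where $\nu$ ranges over probability measures on $\T$. Write $F_\nu(x)=\int\|x-a\|_q\,d\nu(a)$.

\begin{proposition}\label{geom}
(i) Every nonempty compact set $\mathcal A\subset\R^L$ carries a probability measure $\nu$ with $F_\nu\le D_q(\mathcal A)$ on $\mathcal A$.

(ii) An $l_q$ ball of radius $\rho$ has mean diameter at most $\kappa_q\rho$.

(iii) There is a symmetric compact set $\T_0$ with $\PP(\xi\notin\T_0)\le e^{-t}$ and
\[
D_q(\T_0)\le c_qw_q+2s_q\sqrt{2t}.
\]
\end{proposition}

To use part (i), we must estimate $F_\nu(\mu^*)$ with an error much smaller than $w_q$. Set $\bar w=w_q+s_q\sqrt t$, $\varepsilon=s_q\sqrt t/\bar w$, and
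\begin{equation}
e_q=\bar w\,\varphi_q(\varepsilon),\qquad
\varphi_q(\varepsilon)=\begin{cases}\varepsilon^{1/q},&q\text{ an even integer},\\
(\log(e/\varepsilon))^{-1/2},&\text{otherwise}.\end{cases}\label{eq}
\end{equation}
Thus $e_q=o(w_q)$ whenever $s_q\sqrt t=o(w_q)$.

\begin{proposition}\label{norm}
There is a continuous function $\psi:\R^L\to\R$, depending on $(q,t,\Sigma)$, such that
\[
\sup_{x\in\R^L}\Big(\E\big|\psi(x+\xi)-\|x\|_q\big|^t\Big)^{1/t}\le C_qe_q,
\]
where $C_q$ depends only on $q$.
\end{proposition}

\subsection{Hypothesis testing}

Choose $\lambda\in(0,1)$, draw an independent copy $\xi'$ of $\xi$, and form
\[
S_1=S+\sqrt{\frac{\lambda}{1-\lambda}}\,\xi',\qquad S_2=S-\sqrt{\frac{1-\lambda}{\lambda}}\,\xi'.
\]
These vectors are independent, with laws $\N(\mu^*,\Sigma/(1-\lambda))$ and $\N(\mu^*,\Sigma/\lambda)$. In effect, a fraction $\lambda$ of the information is held out in $S_2$.

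Let $\hat\mu$ be a possibly randomized estimator based on $S_1$. Let $\T$ be a fixed compact set such that, for every $\theta^*\in\Theta_0$,
\begin{equation}
\PP(\mu^*\notin\hat\mu+\T)\le\alpha/2.\label{cover}
\end{equation}
No coverage is required under the alternative.

\subsubsection{Construction of critical values and Type I error}

Put $D=D_q(\T)$, $\tau=3C_qe_q/\sqrt\lambda$ and $\mathcal A=\M\cap(\hat\mu+\T)$. If $\mathcal A$ is empty, we reject. Otherwise we choose a finitely supported probability measure $\hat\nu$ on $\M$ satisfying
\begin{equation}
F_{\hat\nu}(x)\le D+\tau\qquad\text{for all }x\in\mathcal A,\label{prog}
\end{equation}
and we reject when
\begin{equation}
\Psi_q:=\frac1{\sqrt\lambda}\int\psi\big(\sqrt\lambda\,(S_2-a)\big)\,d\hat\nu(a)\ \ge\ D+2\tau.\label{test}
\end{equation}

To specify $\hat\nu$, enumerate the finitely supported probability measures with rational weights on a countable dense subset of $\M$, and take the first that satisfies (\ref{prog}). One exists, because $D_q(\mathcal A)\le D$ and the measure in Proposition \ref{geom}(i) can be approximated in Wasserstein distance. The choice is measurable, because a given $\nu$ fails exactly when $\hat\mu$ lies in the $\sigma$-compact set $\{x\in\M:F_\nu(x)>D+\tau\}-\T$.

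Since $\hat\mu$ is independent of $S_2$, Proposition \ref{norm} and Minkowski's inequality bound the conditional $L^t$ norm of $\Psi_q-F_{\hat\nu}(\mu^*)$ by $\tau/3$. Hence, for every $\theta^*$ and whenever $\mathcal A\neq\emptyset$,
\begin{equation}
\PP\big(|\Psi_q-F_{\hat\nu}(\mu^*)|\ge\tau\ \big|\ \hat\mu\big)\le e^{-t}.\label{dev}
\end{equation}
Under $H_0$, we have $\mu^*\in\mathcal A$ with probability at least $1-\alpha/2$, and then $F_{\hat\nu}(\mu^*)\le D+\tau$. The Type I error is therefore at most $\alpha/2+e^{-t}\le\alpha$.

\subsubsection{Separation requirement and Type II error}

Because $\hat\nu$ is supported on $\M$, we always have $F_{\hat\nu}(\mu^*)\ge\Delta_q$. By (\ref{dev}), the Type II error is at most $\beta$ as soon as
\begin{equation}
\Delta_q\ \ge\ D_q(\T)+9C_qe_q/\sqrt\lambda.\label{sep}
\end{equation}
Two choices of $\T$ give our main theorem.

\begin{theorem}\label{main}
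Assume (\ref{model}) with known $\sigma$, and let $1\le q<\infty$. The following hold for all $n$, $p$, $L$, $X$, $g$ and every null hypothesis (\ref{hyp}).

(i) For every $\eta>0$ there is a constant $C_{q,\eta}$, depending only on $(q,\eta)$, such that
\begin{equation}
\delta=(c_q+\eta)\,w_q+C_{q,\eta}\,s_q\sqrt{\log\frac2{\alpha\beta}}\label{global}
\end{equation}
is attainable.

(ii) Suppose an estimator based on $S_1$ satisfies $\PP(\|\hat\mu-\mu^*\|_q>\rho)\le\alpha/2$ for all $\theta^*\in\Theta_0$. Then
\begin{equation}
\delta=\kappa_q\,\rho+9C_qe_q/\sqrt\lambda\label{local}
\end{equation}
is attainable.
\end{theorem}

\subsubsection{Discussion of the results}

When $s_q\sqrt t=o(w_q)$, part (i) multiplies the leading term of (\ref{zhu}) by $c_q/2+o(1)$. For $q\le2$, this is the same gain as doubling $n$ with $X^TX/n$ held fixed.

Part (ii) can also change the order. For $q=2$, fixed error levels and an orthonormal design, $w_2$ has order $\sigma\sqrt{L/n}$, while $e_2$ has order $\sigma L^{1/4}/\sqrt n$. The latter is needed even for a simple null \cite{Ba}. Section 3 shows that $\kappa_q$ cannot be reduced either.

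There are practical limits. The constant $C_{q,\eta}$ grows quickly as $\eta\to0$, so (\ref{zhu}) can be smaller than (\ref{global}) when $w_q/s_q$ is moderate. One can choose between the two tests before seeing $Y$. We also do not claim that (\ref{prog}) can be solved efficiently for a general null.

\subsection{The affinity alternative}

For $q\le2$, a second argument gives small explicit constants. It rests on a bound for the Hellinger affinity of two Gaussian mixtures that does not depend on their numbers of components. Below, $\|\cdot\|$ denotes the spectral norm.

\begin{proposition}\label{aff}
Let $\Sigma_0,\Sigma_1$ be commuting positive definite matrices, and put $\Gamma=\Sigma_0+\Sigma_1$. Let $\nu_0,\nu_1$ be finitely supported probability measures whose supports are at Euclidean distance at least $\delta\ge\sqrt{\tr\Gamma}$. The densities $f_i$ of $\nu_i*\N(0,\Sigma_i)$ satisfy
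\[
\int\sqrt{f_0f_1}\ \le\ \exp\Big(-\frac{(\delta-\sqrt{\tr\Gamma})^2}{4\|\Gamma\|}\Big).
\]
\end{proposition}

Let $Q=\operatorname{diag}(\sigma_j^{q/2-1})$ and $\tilde s_q=v_q^{1-q/2}\|Q\Sigma Q\|^{1/2}$. Since $\tr(Q\Sigma Q)=v_q^q$, we have $\tilde s_q\le v_q$. Also $\tilde s_2=s_2$.

\begin{theorem}\label{explicit}
Assume (\ref{model}) with known $\sigma$, and let $1\le q\le2$. For every design and every null,
\[
\delta=\sqrt2\,v_q+2\tilde s_q\sqrt{\log\frac1{\alpha\beta}}
\]
is attainable.
\end{theorem}

We have $\sqrt2\,v_q\le\sqrt\pi\,w_q<2w_q$. For $\alpha=\beta$, this requirement is therefore strictly smaller than (\ref{zhu}) for every $n$, $L$ and $X$. The test is obtained from a minimax theorem and is not explicit.

\subsection{Unknown noise variances}

The affinity bound tolerates some uncertainty about the noise. In that larger model its constant is optimal.

\begin{theorem}\label{unknown}
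Let $q=2$. Suppose $W$ is centered Gaussian, and its covariance is an unknown member of a known list of $J$ positive definite matrices. Suppose the resulting covariances $\Sigma_1,\dots,\Sigma_J$ of $\xi$ commute. Put $v^2=\max_i\tr\Sigma_i$ and $s^2=\max_i\|\Sigma_i\|$. For every null,
\[
\delta=\sqrt2\,v+2s\sqrt{\log\frac{J^2}{\alpha\beta}}
\]
is attainable uniformly over the list. For every $c<\sqrt2$, there is a sequence of examples with $J=2$ and $s/v\to0$ in which $cv$ is not attainable.
\end{theorem}

\section{Lower bounds}

In this section $g(V_i;\theta)=V_i\theta$, the design $X=V$ is orthonormal, and $h$ is the identity. We measure separation in units of $\sigma/\sqrt n$. Then $S\sim\N(\theta^*,I_L)$ is sufficient, and $\M=\Omega$ can be any nonempty closed set. The levels $\alpha,\beta$ are fixed.

\begin{theorem}\label{lower}
Fix $q$ and $\eta\in(0,1)$. There is $c=c(q,\eta)>0$ such that the following hold for all sufficiently large $L$.

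(i) If $q<\infty$ and $0<\rho\le cL^{1/q}$, there is a finite null inside an $l_q$ ball of radius $\rho$ for which $(\kappa_q-\eta)\rho$ is not attainable.

(ii) If $q=2$, there is a null for which $1.07\,w_2$ is not attainable.

(iii) If $q=\infty$, there is a null for which $(2-\eta)w_\infty$ is not attainable.
\end{theorem}

For a class of nulls, let $\delta^*$ be the supremum over the class of the infimum of the attainable separations. Theorem \ref{main}(ii) determines it to first order in two cases.

\begin{corollary}\label{exact}
Let $L\to\infty$ in the setting of this section.

(a) Let $q<\infty$ and $e_q\ll\rho\ll L^{1/q}$. For nulls contained in an $l_q$ ball of radius $\rho$, we have $\delta^*=(\kappa_q+o(1))\rho$.

(b) Let $q=2$ and $\sqrt L\ll\log N\ll L$. For nulls with at most $N$ points, we have $\delta^*=(2+o(1))\sqrt{\log N}$.
\end{corollary}

\noindent\textbf{Remarks.} We have not determined the best constant in Theorem \ref{main}(i). For $q=2$ it lies in $[1.07,\sqrt2]$, and further progress on the upper bound is tied to sphere packing. Section \ref{lowerproof} shows that if $c\sqrt L$ is attainable for all nulls and all large $L$, then packings of equal balls in $\R^L$ have density at most $(c/2+o(1))^L$. The value $\sqrt2$ recovers Blichfeldt's exponent. Any value below $1.32$ would improve the Kabatiansky--Levenshtein exponent; see \cite{CS} for these bounds and \cite{Zu} for recent progress.

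\section{Extensions}

\subsection{Convex nulls and certificates of infeasibility}

Let $\M$ be convex, let $\hat a$ be the Euclidean projection of $S_1$ onto $\M$, and put $R=S_1-\hat a$. In the feasibility problem, $R$ plays the role of a candidate Farkas certificate. As in \cite{Bai}, we check it on the held-out data. We reject when
\begin{equation}
\langle R,S_2-\hat a\rangle>\|R\|_2\,s_2\sqrt{2t/\lambda}.\label{cvx}
\end{equation}

\begin{proposition}\label{convex}
Assume (\ref{model}) with known $\sigma$, and let $\M$ be convex. The test (\ref{cvx}) has Type I error at most $\alpha$. Its Type II error is at most $\beta$ whenever
\[
\Delta_2>\frac{w_2/2+s_2\sqrt{2t}}{\sqrt{1-\lambda}}+2s_2\sqrt{\frac{2t}\lambda}.
\]
\end{proposition}

\subsection{Regressions with non-Gaussian noise}

The argument behind (\ref{zhu}) extends to bounded noise \cite[Section 4]{Z}. Our improvement does not. Let $X=V=\sqrt nI_n$ in the linear model, and let the $W_i$ be independent Rademacher variables. Consider the null $\E Y\in4\mathbb Z^n$ and the alternatives $\E Y\in(4\mathbb Z+2)^n$. Their separation is exactly $2w_q$ for every $q$, yet $Y$ modulo $4$ has the same law under both. By the averaging argument in Section \ref{lowerproof}, with pointwise limits on $\mathbb Z^n$, no test has $\alpha+\beta<1$.

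\appendix
\section{Supplementary materials}

\subsection{Preliminary}

We use four classical facts.

\begin{enumerate}
\item \emph{Gaussian concentration.} If $F$ is $1$-Lipschitz for $\|\cdot\|_q$, then $\PP(F(\xi)>\E F(\xi)+s_q\sqrt{2x})\le e^{-x}$ for $x>0$. Consequently $(\E\|\xi\|_q^r)^{1/r}\le w_q+Cs_q\sqrt r$ for $r\ge1$.

\item \emph{The Maurey--Pisier inequality} \cite{Pi}. For a standard Gaussian vector $Z$, a smooth $F$ of polynomial growth and $r\ge2$,
\[
\|F(Z)-\E F(Z)\|_{L^r}\le\tfrac\pi2\sqrt r\,\big\|\,\|\nabla F(Z)\|_2\big\|_{L^r}.
\]

\item \emph{Negative type} \cite{Sc}. For $1\le q\le2$ and probability measures $\nu,\gamma$ with finite first moments,
\[
\int F_\nu\,d\nu+\int F_\gamma\,d\gamma\le2\int F_\gamma\,d\nu.
\]

\item \emph{The minimax theorem} \cite{Fan}. Let $\mathcal K$ be compact and convex, and let $\mathcal P$ be convex. For a real function on $\mathcal K\times\mathcal P$ that is affine in each argument and continuous in the first, $\min_{\mathcal K}\sup_{\mathcal P}=\sup_{\mathcal P}\min_{\mathcal K}$.
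\end{enumerate}

\subsection{Proof of Proposition \ref{geom}}

(i) By weak compactness, some $\nu$ attains $D_q(\mathcal A)$. For $x\in\mathcal A$ and $u\in[0,1]$, mix $\nu$ with the point mass at $x$, giving the latter weight $u$. The mean distance becomes
\[
(1-u)^2D_q(\mathcal A)+2u(1-u)F_\nu(x).
\]
Its derivative at $u=0$ is nonpositive, which gives $F_\nu(x)\le D_q(\mathcal A)$.

(ii) Center the ball at zero and let $\nu$ be supported on it. The map $F\mapsto F(a)-F(a')$ from $L^r(\nu)$ to $L^r(\nu\otimes\nu)$ has norm at most $2$ for $r=1,\infty$, and at most $\sqrt2$ for $r=2$. By the Riesz--Thorin theorem, its norm for $r=q$ is at most $\kappa_q$. Applying this to each coordinate and summing gives
\[
\iint\|a-a'\|_q^q\,d\nu\,d\nu\le\kappa_q^q\int\|a\|_q^q\,d\nu\le(\kappa_q\rho)^q.
\]
Jensen's inequality finishes the proof.

(iii) For $q>2$, take the ball of radius $w_q+s_q\sqrt{2t}$, and use Fact 1, part (ii) and $\kappa_q=c_q$. For $q\le2$, let $\gamma$ be the law of $\xi$ and take
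\[
\T_0=\{z:F_\gamma(z)\le\sqrt2\,w_q+s_q\sqrt{2t}\}.
\]
The function $F_\gamma$ is even, $1$-Lipschitz and at least $\|z\|_q$, so $\T_0$ is symmetric and compact. Also $\int F_\gamma\,d\gamma=\E\|\xi-\xi'\|_q=\sqrt2\,w_q$, so Fact 1 gives the coverage. For $\nu$ on $\T_0$, Fact 3 gives
\[
\int F_\nu\,d\nu\le2\big(\sqrt2\,w_q+s_q\sqrt{2t}\big)-\sqrt2\,w_q .
\]

\subsection{Proof of Proposition \ref{norm}}

Constants $C$ in this proof depend only on $q$. Fix a smooth even real function $\chi$, supported in $[-1,1]$ and equal to one near zero. Let $K$ be the Schwartz function with Fourier transform $\chi$. Then $\int K=1$, and all its moments of positive integer order vanish. For $b\ge1$, let $k_b$ have Fourier transform $\chi(\omega/b)e^{\omega^2/2}$, and put $\zeta=|\cdot|^q*k_b$.

For $Z\sim\N(0,1)$, Gaussian convolution cancels the factor $e^{\omega^2/2}$, so
\[
\E\zeta(y+Z)=\int|y-u/b|^qK(u)\,du.
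\]
Let $m=\lceil q\rceil-1$. The $m$th derivative of $|\cdot|^q$ is globally H\"older of order $q-m$. Taylor's formula and the vanishing moments give
\begin{equation}
\big|\E\zeta(y+Z)-|y|^q\big|\le Cb^{-q}\qquad\text{for all }y\in\R.\label{bias}
\end{equation}
For even integers $q$ the left side is zero, because $|y|^q$ is a polynomial.

Integrating by parts $m+2$ times in the inverse Fourier transform gives
\[
(1+|u|^{m+2})|k_b(u)|\le Cb^{m+3}e^{b^2/2}\le Ce^{b^2}.
\]
Hence $\int(1+|u|)^{q-1}|k_b(u)|\,du\le Ce^{b^2}$, and so $|\zeta'(y)|\le Ce^{b^2}(1+|y|)^{q-1}$.

Define $G(y)=\sum_j\sigma_j^q\zeta(y_j/\sigma_j)$ on $\R^L$. With $q'$ the exponent conjugate to $q$,
\[
\|\Sigma^{1/2}\nabla G(y)\|_2\le s_q\|\nabla G(y)\|_{q'}\le Cs_qe^{b^2}(v_q+\|y\|_q)^{q-1}.
\]
Combine this with (\ref{bias}), Fact 2, Fact 1 with $r=qt$, and $v_q\le C\bar w$. We obtain
\[
\big\|G(x+\xi)-\|x\|_q^q\big\|_{L^t}\le Cb^{-q}\bar w^q+Ce^{b^2}\varepsilon\,\bar w\,(\bar w+\|x\|_q)^{q-1},
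\]
where the first term is absent for even $q$. In that case take $b=1$. Otherwise take $b^2=1+\frac12\log(1/\varepsilon)$, so that $e^{b^2}\varepsilon=e\sqrt\varepsilon$. In both cases the right side is at most
\begin{equation}
C\varphi_q(\varepsilon)^q\,\bar w\,(\bar w+\|x\|_q)^{q-1}.\label{power}
\end{equation}

Let $\psi=\max\{G,0\}^{1/q}$. For $A\ge0$ and $B\ge0$ we have
\[
|A-B|^q\le|A^q-B^q|,\qquad B^{q-1}|A-B|\le|A^q-B^q|.
\]
Take $A=\psi(x+\xi)$ and $B=\|x\|_q$. Use the first inequality if $B\le\bar w$, and the second otherwise. Since $\varphi_q\le1$, (\ref{power}) bounds the $L^t$ error by $C\bar w\varphi_q(\varepsilon)$ in each case.

\subsection{Proof of Theorem \ref{main}}

Section 2.1 showed that the right side of (\ref{sep}) is attainable under (\ref{cover}). Part (ii) follows by taking $\T$ to be the ball of radius $\rho$ and using Proposition \ref{geom}(ii).

For part (i), choose $\lambda$ with $c_q/\sqrt{1-\lambda}=c_q+\eta/2$. Take $\hat\mu=S_1$ and $\T=\T_0/\sqrt{1-\lambda}$. Proposition \ref{geom}(iii) gives (\ref{cover}) and
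\[
D_q(\T)\le(c_q+\eta/2)w_q+2s_q\sqrt{2t/(1-\lambda)}.
\]
Let $\eta'=\eta\sqrt\lambda/(18C_q)$, and choose $\varepsilon_0\in(0,1)$ with $\varphi_q(\varepsilon_0)\le\eta'$. If $\varepsilon\le\varepsilon_0$, then $e_q\le\eta'\bar w$. Otherwise $e_q\le\bar w\le s_q\sqrt t/\varepsilon_0$. Substituting either bound into (\ref{sep}) gives (\ref{global}).

\subsection{Proofs of Proposition \ref{aff} and Theorems \ref{explicit} and \ref{unknown}}

\emph{Proposition \ref{aff}.} After a rotation, $\Sigma_0=\operatorname{diag}(x_j)$ and $\Sigma_1=\operatorname{diag}(x_j')$. Put $\gamma_j=x_j+x_j'$, and let $\phi_x$ be the $\N(0,x)$ density. In each coordinate,
\begin{equation}
\phi_x(y-a)\,\phi_{x'}(y-b)=\phi_\gamma(a-b)\;\phi_{xx'/\gamma}\Big(y-\frac{x'a+xb}{\gamma}\Big).\label{prod}
\end{equation}
For $0\le u<1/(2\|\Gamma\|)$, multiply both variances in coordinate $j$ by $r_j=(1-2u\gamma_j)^{-1}$. Call the new mixture densities $\tilde f_0,\tilde f_1$. The first factor on the right of (\ref{prod}) is multiplied by $r_j^{-1/2}e^{u(a_j-b_j)^2}$. The second factor keeps its center, and is convolved with a centered Gaussian law that does not depend on $(a,b)$.

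Let $P$ be the product of these laws. Integrating against $\nu_0\otimes\nu_1$ gives
\[
\tilde f_0\tilde f_1\ \ge\ e^{u\delta^2}\prod_jr_j^{-1/2}\,\big((f_0f_1)*P\big).
\]
Now $\int(\tilde f_0\tilde f_1)^{1/2}\le1$, while Jensen's inequality gives $\int\sqrt{(f_0f_1)*P}\ge\int\sqrt{f_0f_1}$. Using $\log r\le r-1$, we conclude that
\[
\Big(\int\sqrt{f_0f_1}\Big)^2\le e^{-u\delta^2}\prod_jr_j^{1/2}\le\exp\Big(-u\delta^2+\frac{u\tr\Gamma}{1-2u\|\Gamma\|}\Big).
\]
Choosing $1-2u\|\Gamma\|=\sqrt{\tr\Gamma}/\delta$ proves the claim.

\medskip\noindent
\emph{Upper bound in Theorem \ref{unknown}.} Work on the range of $X^T$. It contains all the means, and every $\Sigma_i$ is positive definite on it. Let $f_0$ be a finite mixture of null densities, and $f_1$ a finite mixture of densities with $\Delta_2\ge\delta$. Group their components by covariance, with group weights $\omega_i$ and $\omega_l'$. Subadditivity of the square root and Proposition \ref{aff} give
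\[
\int\sqrt{f_0f_1}\le\sum_{i,l}\sqrt{\omega_i\omega_l'}\;\frac{\sqrt{\alpha\beta}}J\le\sqrt{\alpha\beta}.
\]
Minimizing over test functions $0\le T\le1$, we get
\[
\min_T\int\Big(\frac{Tf_0}\alpha+\frac{(1-T)f_1}\beta\Big)=\int\min\Big\{\frac{f_0}\alpha,\frac{f_1}\beta\Big\}\le1.
\]
Test functions form a weak-$*$ compact convex subset of $L^\infty$. By Fact 4, one $T$ makes the first integral at most one for all pairs $(f_0,f_1)$. Its errors are at most $\alpha$ and $\beta$.

\medskip\noindent
\emph{Theorem \ref{explicit}.} H\"older's inequality gives $\|x\|_q\le v_q^{1-q/2}\|Qx\|_2$. Apply the bound just proved, with $J=1$, to the design $XQ$, whose score covariance $Q\Sigma Q$ has trace $v_q^q$.

\medskip\noindent
\emph{Lower bound in Theorem \ref{unknown}.} Take the linear model with $n$ even and $X=V=\sqrt nI_n$. For $0<\eta<1/2$, let
\[
\Sigma_1=\operatorname{diag}\big((2-\eta)I_{n/2},\,\eta I_{n/2}\big),\qquad
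\Sigma_2=\operatorname{diag}\big(\eta I_{n/2},\,(2-\eta)I_{n/2}\big).
\]
Then $v^2=n$ and $s^2\le2$. Let $\Omega=\{(0,x):x\in\R^{n/2},\ \|x\|_2^2\ge(1-2\eta)n\}$, and draw $U\sim\N(0,(2-2\eta)I_{n/2})$. With probability tending to one, $(0,U)\in\Omega$, and $(U,0)$ is at distance at least $\sqrt{2(1-2\eta)n}$ from $\Omega$.

The mean $(0,U)$ with covariance $\Sigma_1$, and the mean $(U,0)$ with covariance $\Sigma_2$, both give $S\sim\N(0,(2-\eta)I_n)$. Since $S$ determines $Y$, every test has $\alpha+\beta\ge1-o(1)$ at this separation. Take $\eta$ small.

\subsection{Proofs for Section 3}\label{lowerproof}

The next lemma turns a family that cannot be decoded into two halves that cannot be tested. It is a version of the standard random hashing argument. A related reduction for functional estimation appears in \cite{KZ}.

\begin{lemma}\label{hash}
Let $f_0,f_1,\dots,f_N$ be probability densities and let $\Lambda>0$. Suppose
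\[
\epsilon:=\max_{i\ge1}\PP_{f_i}(f_i>\Lambda f_0)+\Lambda/N<1.
\]
Then $\{1,\dots,N\}$ splits into two nonempty sets such that the maximal errors $\alpha',\beta'$ of any test between them satisfy $\alpha'+\beta'\ge(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$.
\end{lemma}

\begin{proof}
Sums and maxima run over $i\ge1$. From $\max_if_i\le\Lambda f_0+\sum_if_i1\{f_i>\Lambda f_0\}$ we get $N^{-1}\int\max_if_i\le\epsilon$. For independent random signs $z_i$, the Cauchy--Schwarz inequality gives
\[
\E\int\Big|\frac1N\sum_iz_if_i\Big|\le\int\sqrt{\frac{\max_if_i}N\cdot\frac{\sum_if_i}N}\le\sqrt\epsilon.
\]
Fix signs for which the integral is at most $\sqrt\epsilon$, and let the negative ones form the null. Then $|N^{-1}\sum_iz_i|\le\sqrt\epsilon$, so each sign has frequency at most $(1+\sqrt\epsilon)/2$. For any test $T$,
\[
\sqrt\epsilon\ge\frac1N\sum_iz_i\int(2T-1)f_i\ge1-(1+\sqrt\epsilon)(\alpha'+\beta').\qedhere
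\]
\end{proof}

Since $\alpha+\beta<1$, it suffices to show $\epsilon\to0$ in each application.

\medskip\noindent
\emph{Theorem \ref{lower}(i).} Let $U,U'$ be independent Rademacher variables if $q\ge2$, and independent Bernoulli variables with a small mean $b$ if $q<2$. The ratio $\E|U-U'|^q/\E|U|^q$ equals $\kappa_q^q$ in the first case and $(1-b)\kappa_q^q$ in the second.

Draw vectors with independent coordinates distributed as $U$. By Hoeffding's inequality and a union bound, for every $\eta'>0$ there is $c'>0$ such that, for large $L$, some $N=\lceil e^{c'L}\rceil$ vectors $u_i\in[-1,1]^L$ satisfy
\[
\|u_i\|_q^q\le(1+\eta')L\,\E|U|^q,\qquad \|u_i-u_l\|_q^q\ge(1-\eta')L\,\E|U-U'|^q\quad(i\ne l).
\]
Let $a_i=\rho u_i/((1+\eta')L\,\E|U|^q)^{1/q}$. These points lie in the ball of radius $\rho$. For small $b$ and $\eta'$, their mutual distances are at least $(\kappa_q-\eta)\rho$.

For small $c$ we also have $\|a_i\|_2^2\le c'L/4$. Let $f_i$ and $f_0$ be the densities of $\N(a_i,I_L)$ and $\N(0,I_L)$. Then $\E_{f_i}(f_i/f_0)=e^{\|a_i\|_2^2}$. With $\Lambda=e^{c'L/2}$, Markov's inequality gives $\epsilon\le2e^{-c'L/4}$.

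\medskip\noindent
\emph{Theorem \ref{lower}(ii).} We use Construction A \cite{CS}. The greedy Gilbert construction gives $u_1,\dots,u_N\in\{0,1\}^L$ with mutual Hamming distances at least $0.29L$ and
\[
L^{-1}\log N\ge\log2+0.29\log0.29+0.71\log0.71>0.0909.
\]
The sets $2u_i+4\mathbb Z^L$ are at mutual Euclidean distances at least $\sqrt{1.16L}>1.07\,w_2$.

Relative to the uniform law on $\R/4\mathbb Z$, a standard Gaussian variable modulo $4$ has density $1+r$, where
\[
r(y)=\sum_{k\ge1}a_k\cos(\pi ky/2),\qquad a_k=2e^{-\pi^2k^2/8}.
\]
Here $a_1<0.5825$ and $\sum_{k\ge2}a_k<0.0145$. Thus $\sum_ka_k<0.6$ and $\int r^2<0.17$. All moments of $r$ are nonnegative, because its Fourier coefficients are. For even $m\ge4$, Minkowski's inequality gives $\int r^m\le\frac38(0.6)^m$. Consequently
\[
\int(1+r)\log(1+r)=\sum_{m\ge2}\frac{(-1)^m\int r^m}{m(m-1)}
<0.085+\frac38\Big(\frac{0.6^4}{12}+\frac{0.6^6}{30\cdot0.64}\Big)<0.09.
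\]
Apply Lemma \ref{hash} to the laws of $2u_i+\xi$ modulo $4$, with $f_0$ uniform and $\Lambda=e^{0.0905L}$. The law of large numbers gives $\epsilon\to0$. Let $\Omega$ be the union of the sets $2u_i+4\mathbb Z^L$ over one half of the split, and take the union over the other half as the alternative.

It remains to reduce an arbitrary test $T$ to a function of $S$ modulo $4$. Both unions are invariant under $4\mathbb Z^L$, so the averages
\[
T_M(y)=M^{-L}\sum_{z\in\{1,\dots,M\}^L}T(y+4z)
\]
obey the same error bounds on them as $T$. So does any weak-$*$ limit point as $M\to\infty$. Such a limit is periodic, since shifting one coordinate by $4$ changes $T_M$ by at most $1/M$.

\medskip\noindent
\emph{Theorem \ref{lower}(iii).} Let $\delta=(2-\eta)w_\infty$. Let $\Omega$ consist of the points of $\{0,\delta\}^L$ with an even number of nonzero entries. The odd points are at $l_\infty$ distance $\delta$ from $\Omega$. The uniform mixtures over the even and the odd points have densities differing by
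\[
2^{1-L}\prod_j\big(\phi_1(y_j)-\phi_1(y_j-\delta)\big).
\]
Their total variation distance is therefore $(1-2\Phi(-\delta/2))^L$, where $\Phi$ is the standard normal distribution function. This tends to zero, because $w_\infty\le\sqrt{2\log(2L)}$.

\medskip\noindent
\emph{Corollary \ref{exact}.} Part (a) follows from Theorem \ref{lower}(i) and Theorem \ref{main}(ii), with $\lambda=1/2$ and $\hat\mu$ the center of the ball.

For the lower bound in (b), Hoeffding's inequality and $\log N=o(L)$ give $N$ vectors of common length $\rho=\sqrt{2(1-\eta)\log N}$ with pairwise inner products at most $\eta\rho^2$. Their mutual distances are at least $2(1-\eta)\sqrt{\log N}$. With $f_0$ standard Gaussian, $\log(f_i/f_0)\sim\N(\rho^2/2,\rho^2)$ under $f_i$. Thus $\Lambda=N^{1-\eta/2}$ gives $\epsilon\to0$.

For the upper bound we use a progressive mixture estimator \cite{Ca}. Rescale so that $S_1$ has covariance $I_L$. Adding an independent Brownian bridge to $uS_1$ produces the process $u\mu^*+B_u$, $0\le u\le1$, with $B$ a standard Brownian motion. Let $m_u$ be the posterior mean at time $u$ for the uniform prior on $\M$, and put $\hat\mu=\int_0^1m_u\,du$. If $\mu^*\in\M$, It\^o's formula gives
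\[
-\log N\le\log\Big(\frac1{|\M|}\sum_{a\in\M}e^{\langle a-\mu^*,B_1\rangle-\|a-\mu^*\|_2^2/2}\Big)=M-\frac A2,
\]
where $M=\int_0^1\langle m_u-\mu^*,dB_u\rangle$ and $A=\int_0^1\|m_u-\mu^*\|_2^2\,du$. Since $\E e^{\eta M-\eta^2A/2}\le1$, we have $M\le\eta A/2+t/\eta$ with probability at least $1-e^{-t}$. On that event,
\[
\|\hat\mu-\mu^*\|_2^2\le A\le\frac{2(\log N+t/\eta)}{1-\eta}.
\]
Undo the scaling and apply Theorem \ref{main}(ii), noting that $e_2=O(L^{1/4})=o(\sqrt{\log N})$. This gives
\[
\limsup\frac{\delta^*}{\sqrt{\log N}}\le\frac{2}{\sqrt{(1-\eta)(1-\lambda)}}.
\]
Finally let $\eta,\lambda\to0$.

\medskip\noindent
\emph{The remark on sphere packing.} Suppose $c\sqrt L$ is attainable for all nulls. Take $N$ points in a cube, at mutual distances at least $c\sqrt L$, and let $f_i$ be the standard Gaussian densities centered at them. Let $f_0$ be uniform on the $2\sqrt L$-neighborhood of the cube, which has volume $\mathcal V$. With probability tending to one, $(1-2\eta)L\le\|\xi\|_2^2\le4L$, and then
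\[
f_i/f_0\le\Lambda:=\mathcal V\,(2\pi e)^{-L/2}e^{\eta L}.
\]
Lemma \ref{hash} forces $N=O(\Lambda)$. A ball of radius $c\sqrt L/2$ has volume at most $(2\pi e)^{L/2}(c/2)^L$. Letting the cube grow bounds the packing density by $O((ce^\eta/2)^L)$, for every $\eta>0$.

\subsection{Proof of Proposition \ref{convex}}

Under $H_0$, the projection property gives $\langle R,\mu^*-\hat a\rangle\le0$. Given $S_1$, the variable $\langle R,S_2-\mu^*\rangle$ is centered Gaussian with variance at most $\|R\|_2^2s_2^2/\lambda$. The Type I error is therefore at most $e^{-t}$.

Under the alternative, convexity gives a unit vector $u$ with $\langle u,\mu^*-a\rangle\ge\Delta_2$ for all $a\in\M$. Put $\xi_1=S_1-\mu^*$, $A=\|R-\xi_1/2\|_2$ and $B=\|\xi_1\|_2/2$. Since $\mu^*-\hat a=R-\xi_1$,
\[
\langle R,\mu^*-\hat a\rangle=A^2-B^2,\qquad \|R\|_2\le A+B,\qquad
A-B\ge\Delta_2-\tfrac12\big(\|\xi_1\|_2-\langle u,\xi_1\rangle\big).
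\]
The function $z\mapsto\frac12(\|z\|_2-\langle u,z\rangle)$ is $1$-Lipschitz and has mean $w_2/2$ at $z=\xi$. By Fact 1, $A-B>2s_2\sqrt{2t/\lambda}$ with probability at least $1-e^{-t}$. On this event $R\ne0$ and
\[
\langle R,\mu^*-\hat a\rangle\ge(A-B)\|R\|_2>2\|R\|_2\,s_2\sqrt{2t/\lambda}.
\]
The test then accepts with conditional probability at most $e^{-t}$. The Type II error is at most $2e^{-t}\le\beta$.

\end{document}
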